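# Learnability of smooth functions by a fixed-size neural network and gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a suitable activation, a neural network of fixed size can approximate any continuous function. We show that such a network can also *learn*. There is a single real analytic activation for which a fully connected network with $n\ge2$ inputs and $n+2$ hidden neurons, trained by gradient flow on all its weights and biases, drives the population loss to zero on every standardized $C^2$ target. This holds with probability arbitrarily close to 1 over a random initialization that depends on the target only through a smoothness bound. Randomness cannot be dispensed with, and the number of neurons is within one of the minimum needed for approximation alone. This answers, for actual networks and infinite-dimensional target classes, the question of Yarotsky (2024) whether fixed-size universality is compatible with gradient training.

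## 1 Introduction

The superposition theorem of Kolmogorov (1957) builds every continuous function of several variables from a bounded number of additions and univariate functions. One of its descendants says that a neural network need not grow as the required accuracy increases.

**Theorem 1 (Maiorov and Pinkus, 1999).** *For a suitable real analytic, strictly increasing, sigmoidal activation, the networks with two hidden layers and a fixed architecture depending only on $n$ are dense in $C([0,1]^n)$.*

Later work made the activation constructive or elementary (Guliyev and Ismailov, 2018; Yarotsky, 2021; Zhang et al., 2022), studied explicit weights (Fan et al., 2026), and obtained approximation in Sobolev norms (Li et al., 2026). These theorems produce good weights, but they do not show that training finds them.

Guarantees for training on general targets rely on size. In the kernel and mean-field regimes the width tends to infinity (Jacot et al., 2018; Chizat and Bach, 2018; Petit et al., 2026). Abbe and Sandon (2020) and Abbe et al. (2021) design networks on which gradient descent emulates a given learning algorithm, but these networks grow with the resources of the algorithm. Small networks, meanwhile, often have spurious local minima (Safran and Shamir, 2018).

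Yarotsky (2024) asked whether the phenomenon of Theorem 1 can be combined with gradient training. For any probability measure on a finite-dimensional target space, he constructed a smooth two-parameter model that learns most targets by gradient flow (GF). That model is an abstract map built for the given measure, and infinite-dimensional target spaces were left open. Implementing such a map by a network would not settle the question for networks, because the implementing weights would be trained too, and arbitrarily accurate approximation is very sensitive to them. The question suggested by Theorem 1 therefore remained:

> *Can a neural network of fixed size, with all weights trained by gradient flow, learn arbitrary smooth functions to zero loss?*

**Our contribution** is an affirmative answer.

1. We construct one real analytic activation for which a network with $n+2$ hidden neurons learns every standardized target with a Hölder continuous gradient, with probability arbitrarily close to 1 (Theorem 3). The activation does not depend on the dimension, the input density, the target or the success probability.
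2. We show that no single initial point learns all these targets, and that $n$ hidden neurons are too few even for approximation (Proposition 2).
3. As the main tool, we show that GF on this network can emulate GF on a neuron with an arbitrary multivariate noisy activation, with an error that decays as fast as we wish (Theorem 5). The sensitive weights are held in place by training itself.

We know of no earlier theorem in which training all weights of a network of bounded size reaches zero loss on a class of this generality.

Section 2 fixes the setting and Section 3 gives the two limitations. Section 4 states the main theorem and outlines its proof. Section 5 states the emulation theorem, and Section 6 lists what remains open. The two long proofs are in the appendices named in the statements.

## 2 The setting

Let $n\ge2$ and $X=[-1,1]^n$. Inputs have a distribution $\nu=\rho\,dx$ with a positive density $\rho$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\nu)$, and $|\cdot|$ for Euclidean and Frobenius norms.

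Our model is the fully connected network with $n+1$ neurons in the first hidden layer and one in the second:
$$
\Phi(\mathbf w)(x)=c\,\sigma\Big(\sum_{j=0}^n a_j\,\sigma(y_j)+b\Big)+d,\qquad y=M\bar x,\quad \bar x=(1,x). \tag{1}
$$
The $(n+1)\times(n+1)$ matrix $M$ holds the weights and biases of the first layer. The parameter vector $\mathbf w=(M,a,b,c,d)$ has $W=(n+1)(n+2)+3$ entries, and all of them are trained:
$$
\dot{\mathbf w}=-\nabla L(\mathbf w),\qquad L(\mathbf w)=\tfrac12\|f-\Phi(\mathbf w)\|^2. \tag{2}
$$
For smooth $\sigma$ the solution exists for all $t\ge0$, since $|\mathbf w(t)-\mathbf w(0)|^2\le tL(\mathbf w(0))$. We say that GF *learns* $f$ if $L(\mathbf w(t))\to0$.

For an integer $K\ge1$, let $\mathcal C_K$ consist of the functions $g\in C^1(X)$ with
$$
|g|\le K,\qquad |\nabla g|\le K,\qquad |\nabla g(x)-\nabla g(x')|\le K|x-x'|^{1/K}.
$$
This set is compact in $C^1(X)$ and is contained in $\mathcal C_{K'}$ for all large $K'$. The union $\mathcal C=\bigcup_K\mathcal C_K$ consists of all functions with a Hölder continuous gradient, so it contains $C^2(X)$. We take the labels to be standardized, and define the target classes
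$$
\mathcal F_K(\rho)=\Big\{f\in\mathcal C_K:\ \int f\,d\nu=0,\ \int f^2\,d\nu=1\Big\}.
$$

## 3 General limitations

**Proposition 2.** *Let $\sigma$ be any smooth activation.*

1. *Layered networks with at most $n$ hidden neurons cannot approximate the standardized version of $e^{|x|^2}$ arbitrarily well in $L^2(\nu)$.*
2. *If $K$ is large, then for every initial point $\mathbf w(0)$ there is a target in $\mathcal F_K(\rho)$ that the flow (2) does not learn.*

*Proof.* 1. Such a network has either a single hidden layer or fewer than $n$ neurons in its first layer. In both cases its output is annihilated by $\partial_{v_1}\cdots\partial_{v_n}$ for some unit vectors $v_i$. By compactness of the sphere, every $L^2$ limit of such outputs has the same property in the sense of distributions. But $\partial_{v_1}\cdots\partial_{v_n}e^{|x|^2}$ is $e^{|x|^2}$ times a polynomial with leading part $\prod_i2v_i\cdot x\neq0$.

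2. For large $K$, the class contains the unit sphere of a $(W+1)$-dimensional space of centered polynomials. By Theorem 4 of Yarotsky (2024), a smooth $W$-parameter model with a fixed initial point fails on some target in every embedded $W$-sphere. ∎

## 4 Almost guaranteed learning with $n+2$ neurons

**Theorem 3 (Appendix A).** *There is a real analytic function $\sigma:\mathbb R\to\mathbb R$ with the following property. For every $n\ge2$, positive density $\rho\in\mathcal C$, integer $K$ and $\epsilon>0$, there is a bounded open box $\mathcal B\subset\mathbb R^W$ such that for **every** $f\in\mathcal F_K(\rho)$, the flow (2) started at a uniformly random point of $\mathcal B$ learns $f$ with probability at least $1-\epsilon$.*

**Example.** For the uniform distribution on the square, the network has 4 hidden neurons and 15 parameters. A single run of GF on these 15 numbers converges to the target in $L^2$, although the targets range over an infinite-dimensional class.

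**Corollary 4.** *Let $\sigma$, $n$ and $\rho$ be as in Theorem 3.*

1. *With i.i.d. standard Gaussian initial weights, the probability of learning $f$ is bounded away from zero on each $\mathcal F_K(\rho)$.*
2. *For every Borel probability measure $\mu$ on $L^2(\nu)$ concentrated on standardized functions of $\mathcal C$, and every $\epsilon>0$, there is one initial point from which GF learns a set of targets of measure at least $1-\epsilon$.*

*Proof.* The first claim holds because the Gaussian density is bounded below on $\mathcal B$. For the second, choose $K$ with $\mu(\mathcal F_K(\rho))\ge1-\epsilon/2$ and apply Theorem 3 with $\epsilon/2$. The successful pairs $(f,\mathbf w(0))$ form a $G_\delta$ set, so Fubini's theorem gives the initial point. ∎

We now outline the proof of Theorem 3.

**Noise as a source of descent.** Rapid oscillations of $\sigma$ let the network imitate a random output with any prescribed mean and positive variance. The variance adds to the loss, and the network cannot remove it without also removing the mean. We let it decrease along a prescribed route in weight space. This decrease pulls GF along the route and pays for the temporary costs of learning.

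**A clock and a memory.** The quantity $\log|M|$ serves as a clock. The bias $b$ serves as a memory: it is confined to smaller and smaller nested intervals. This division of roles comes from Yarotsky's two-parameter construction. To store a bit, we tilt the loss in $b$ by a linear statistic of the data and then raise a barrier inside the current interval. The clock waits until $b$ has moved to one side. It can wait forever only at a strict saddle, which almost every trajectory avoids. Storing answers to statistical queries in weights is also the mechanism of Abbe et al. (2021); here one weight stores infinitely many answers.

**The remaining weights.** Changes of $M$, $c$ and $d$ can apply a projective transformation to the input and an affine transformation to the output. No activation removes these degrees of freedom. We show that for any target, including one with symmetries, there is an output of arbitrarily small loss that has a nondegenerate minimum in all of them. Finitely many bits suffice to select a suitable such output. The network then moves to it, and the process repeats.

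## 5 Emulation of a multivariate neuron

Let $m_j\in\mathbb R^n$ be the gradient of $y_j$ with respect to $x$. Call $M$ *regular* if $m_0,\dots,m_n$ and the $n$ coordinate vectors are pairwise linearly independent. Call a pair $\tau=(f,\rho)$ a *task*. A *design* consists of:

- a dimension $n\ge2$ and a compact set $\mathcal T\subset C^1(X)^2$ of tasks with positive densities;
- a compact set $Z_0$ of values $\zeta=(M,b,c,d)$ with $M$ regular, $|M|$ constant, $0\le b\le1$ and $c>0$, and its dilation $Z=\{(e^uM,b,c,d):u\ge0,\ (M,b,c,d)\in Z_0\}$;
- smooth functions $\Psi(y,b)$ and $Q(y,b)$ on $\mathbb R^{n+2}$ with $V:=Q-\Psi^2>0$;
- a continuous tolerance $\varepsilon(u)>0$.

The *effective loss* of the design is
$$
E(\zeta)=\frac12\int\Big[\big(f-c\,\Psi(M\bar x,b)-d\big)^2+c^2\,V(M\bar x,b)\Big]d\nu. \tag{3}
$$
It is the expected loss of a neuron whose output has mean $\Psi$ and second moment $Q$.

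**Theorem 5 (Appendix B).** *Consider a sequence of designs such that, in the $l$-th design, $y_j\ge l$ for all $j$, $x\in X$ and $\zeta\in Z$. There are a real analytic $\sigma$ and, for each design, a vector $a^*$ and a continuous function $0<r(u)\le1$ such that the following holds for all its tasks on the set*
$$
\Omega=\{\mathbf w:\ \zeta\in Z,\ \max_j|a_j-a_j^*|\le r(u)\}.
$$

1. *$|L-E|+|\nabla_\zeta(L-E)|+|\partial_b^2(L-E)|\le\varepsilon(u)$.*
2. *A trajectory of (2) that starts in $\Omega$ stays there as long as $\zeta(t)\in Z$.*

The first layer encodes a grid cell of $y$ as one number, and the second layer looks this number up in a table. This device is familiar from superposition theorems. It requires $a$ to be known more and more precisely as the grid is refined. To enforce this, we insert thin, tall spikes into $\sigma$. They are almost invisible to the other weights, but they exert a strong restoring force on each $a_j$.

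## 6 Discussion

**Main takeaways.** Bounded size does not prevent a standard architecture from learning an infinite-dimensional class by GF. This remains true when no weight is frozen, the activation is analytic, and success is required for each individual target. No prior on the targets is needed.

**Open questions.**

*Simpler activations.* Unlike the activation of Theorem 1, ours is unbounded and not monotone. We do not know if a sigmoidal one exists.

*Standard initialization.* The box $\mathcal B$ depends on $n,\rho,K,\epsilon$. For Gaussian initialization we obtain only a positive success probability.

*Rougher data.* We need Hölder continuous gradients and $n\ge2$, and convergence is in $L^2$. Merely continuous targets, the case $n=1$ and uniform convergence are not covered.

*Rates.* The theorem concerns exact GF on the population loss. The proof uses compactness and gives no useful bound on training time or numerical precision.

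## A Proof of Theorem 3

In this appendix all tasks are standardized, belong to $C^1(X)^2$ and have $\rho>0$. The symbol $\mathcal T$ denotes a compact set of such tasks.

Besides Theorem 5, we use two known facts about GF of an analytic function. First, a trajectory that stays in a compact set converges to a critical point (Łojasiewicz; see Absil et al., 2005, Theorem 2.2). Second, the initial points whose trajectories converge to a *strict saddle*, that is, a critical point with a negative Hessian eigenvalue, form a null set (Lee et al., 2017, Theorem 2, applied to the time-one map).

### A.1 Stable outputs and tests

Parameterize the projective maps near the identity by
$$
P(x)=\frac{x+v+Ax}{1+\lambda\cdot x}.
$$
Their infinitesimal versions are the vector fields $Y(x)=v+Ax-(\lambda\cdot x)x$.

*If $Y$ is tangent to all faces of $X$, then $Y=0$.* Indeed, $Y_i=0$ on both faces $x_i=\pm1$ gives $A_{ij}=\lambda_j=0$ for $j\ne i$. As $n\ge2$, we get $\lambda=0$, and then $v_i=A_{ii}=0$. In particular, the projective maps preserving $X$ form a discrete group.

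Write $\gamma=(P,c,d)$ and $\gamma_0=(\mathrm{id},1,0)$. Let $\Gamma$ be a closed coordinate ball around $\gamma_0$. Take it so small that on $\Gamma$ we have $c\ge\frac12$, the denominator of $P$ is positive on $X$, $P(X)\subset(-2,2)^n$, and the set $P(X)$ determines $P$.

A *pair* $\Pi=(\Psi,Q)$ consists of two smooth functions on $[-2,2]^n$. It is *admissible* if $V=Q-\Psi^2>0$. Admissible pairs form a convex set. Put
$$
E_\Pi(\gamma)=\tfrac12\|f-c\,\Psi\circ P-d\|^2+\tfrac{c^2}2\int V\circ P\,d\nu .
$$
This is positive for admissible $\Pi$. It is also affine in $\Pi$: adding a pair $\Lambda=(\psi,q)$ changes it by
$$
\theta_\Lambda(\tau,\gamma)=\int\Big(\tfrac{c^2}2\,q\circ P-c\,(f-d)\,\psi\circ P\Big)d\nu .
$$
For a number $\delta$ we write $\Pi+\delta=(\Psi,Q+2\delta)$, so that $E_{\Pi+\delta}=E_\Pi+c^2\delta$.

**Lemma 6.** *Fix a task.*

1. *For every $\gamma_1\in\Gamma$ and $\epsilon>0$ there is an admissible $\Pi$ with $E_\Pi(\gamma_1)<\epsilon$, $\nabla E_\Pi(\gamma_1)=0$ and $\nabla^2E_\Pi(\gamma_1)\succ0$.*
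2. *There is an admissible pair $(0,V)$ for which $(\mathrm{id},0)$ is a nondegenerate local minimum in $(P,d)$, for each fixed $c>0$.*

*Proof.* Only the values of the pair near $P_1(X)$ matter in part 1, since elsewhere we can interpolate to the pair $(0,1)$. Replacing $\Psi$ and $V$ by $(\Psi\circ P_1^{-1}-d_1)/c_1$ and $V\circ P_1^{-1}/c_1^2$ moves a nondegenerate minimum from $\gamma_0$ to $\gamma_1=(P_1,c_1,d_1)$. So we may assume $\gamma_1=\gamma_0$.

For a tangent vector $\omega=(Y,\kappa,\kappa')$ at $\gamma_0$, put $J_g\omega=Y\cdot\nabla g+\kappa g+\kappa'$ and
$$
\mu_\omega(q)=\int(Y\cdot\nabla q+2\kappa q)\,d\nu=\int_{\partial X}q\rho\,Y\cdot\mathbf n+\int_Xq\,\big(2\kappa\rho-\operatorname{div}(\rho Y)\big),
$$
where $\mathbf n$ is the outer normal. Thus $\mu_\omega$ is a signed measure. If it vanishes, then $Y$ is tangent to all faces, so $Y=0$ and $\kappa=0$. The derivative of $E_\Pi$ along $\omega$ is $\langle\Psi-f,J_\Psi\omega\rangle+\frac12\mu_\omega(V)$.

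*First derivatives.* Consider the covectors
$$
G(\varphi,V):\ \omega\mapsto\langle\varphi,J_f\omega\rangle+\tfrac12\mu_\omega(V),
$$
with $\varphi,V$ smooth and $V>0$ on $X$. We claim that every covector has this form. Otherwise this convex cone lies in a half-space, so some $\omega\ne0$ has $G(\varphi,V)\omega\ge0$ for all $\varphi,V$. Then $J_f\omega=0$ and $\mu_\omega\ge0$. Hence $Y\cdot\mathbf n\ge0$ and $2\kappa=\mu_\omega(1)\ge0$. The flow of $-Y$ therefore preserves $X$, and along it $\dot f=\kappa f+\kappa'$. If $\kappa>0$, boundedness forces $f\equiv-\kappa'/\kappa$, which is impossible for a standardized $f$. So $\kappa=0$, and the nonnegative measure $\mu_\omega$ has mass zero. Then $Y=0$, and $J_f\omega=0$ gives $\kappa'=0$. This contradiction proves the claim.

Let $V_k^0=1+\sum_ix_i^{2k}$. The $L^1(X)$ norms of $V_k^0$ and $\nabla V_k^0$ are bounded in $k$, so $G(0,V^0_k)$ is bounded. Add to $(0,V_k^0)$ a bounded nonnegative combination of finitely many fixed elements $(\varphi,V)$ representing the basis covectors and their negatives. We obtain $(\varphi_k,V_k)$ with $G(\varphi_k,V_k)=0$ and $V_k\ge1$ on $X$, where $\varphi_k$ and $V_k-V_k^0$ are bounded in $C^2(X)$.

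*Second derivatives.* The form $\mathfrak q(Y)=\int_{\partial X}\rho\,(Y\cdot\mathbf n)^2$ is positive definite. As $k\to\infty$,
$$
\tfrac12\int\nabla^2V_k^0[Y,Y]\,d\nu=k(2k-1)\sum_i\int x_i^{2k-2}Y_i^2\,d\nu=k\,\mathfrak q(Y)(1+o(1)). \tag{4}
$$
For $0<\beta\le1/k$, choose a smooth $g$ with $\|g-f\|_{C^1(X)}\le\beta^2$. Set $\Psi=g+\beta\varphi_k$ and $V=\beta V_k$. Then $E_\Pi(\gamma_0)=O(\beta)$ and $\nabla E_\Pi(\gamma_0)=O(\beta^2)$. With constants independent of $k$,
$$
\nabla^2E_\Pi[\omega,\omega]=\|J_\Psi\omega\|^2+\langle\Psi-f,\nabla^2\Psi[Y,Y]\rangle+\tfrac\beta2\int\nabla^2V_k^0[Y,Y]\,d\nu+O(\beta)|\omega|^2 .
$$
One integration by parts bounds the second term by $C\|\Psi-f\|_{C^1}\|\Psi\|_{C^1}|\omega|^2=O(\beta)|\omega|^2$. For large $k$ the Hessian is thus at least
$$
\tfrac{\beta k}2\big(\|J_f\omega\|^2+\mathfrak q(Y)\big)-C\beta|\omega|^2.
$$
The form in parentheses is positive definite, because $f$ is not constant. Fix $k$ so large that the Hessian is at least $\beta|\omega|^2$.

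*Exact correction.* The linear map $\Lambda\mapsto\nabla_\gamma\theta_\Lambda(\tau,\gamma_0)$ is onto. Indeed, a vector annihilated by its image has $\mu_\omega=0$, and then $\psi=1$ gives $\kappa'=0$. So we can cancel the gradient by adding a pair of $C^2$ size $O(\beta^2)$. For small $\beta$ this preserves both $V>0$ on $X$ and the positivity of the Hessian. This proves part 1.

For part 2, the loss is $\frac12(1+d^2)+\frac{c^2}2\int V\circ P\,d\nu$. The map $q\mapsto\nabla_P\int q\circ P\,d\nu$ at the identity is onto, by the same argument. Cancel the gradient for $V_k^0$ by a correction bounded in $C^2$, and add a constant to make the result positive. By (4), the Hessian is positive definite for large $k$. ∎

**Lemma 7.** *For every $\Delta>0$ there are pairs $\Lambda_1,\dots,\Lambda_p$ such that, for each $e\in\{\pm1\}^p$, the set*
$$
\Theta_e=\{(\tau,\gamma)\in\mathcal T\times\Gamma:\ e_i\,\theta_{\Lambda_i}(\tau,\gamma)\ge-1\text{ for all }i\}
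$$
*has diameter less than $\Delta$.*

*Proof.* The nonzero linear functional $\Lambda\mapsto\theta_\Lambda(\tau,\gamma)$, known up to a positive factor, determines $(\tau,\gamma)$. Its $q$-part gives the probability measure $P_*\nu$, whose support gives $P$, and hence $\nu$. Comparing with the $\psi$-part then gives $(f-d)/c$. The mean and variance of this function give $c$, $d$ and $f$.

So for any two distinct points there is a $\Lambda$ with $\theta_\Lambda>1$ at one and $\theta_\Lambda<-1$ at the other. By compactness, finitely many $\Lambda$ do this for all couples of points at distance at least $\Delta$. Such a couple cannot lie in one $\Theta_e$. ∎

### A.2 An idealized dynamics

A *node* is a smooth family of admissible pairs indexed by $b\in[0,1]$. A *path* $\Pi_s(b)$ is the linear interpolation of nodes placed at the integers $s\ge0$. Put
$$
\mathcal E(s,\gamma,b)=E_{\Pi_s(b)}(\gamma).
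$$
On each unit segment of the path, the *slope* $\partial_s\mathcal E$ does not depend on $s$. The path will be divided into *epochs* $[s_0,s_1]$. The first segment of every epoch subtracts a positive constant from the node.

Fix a constant $L_0$, a task and $0<\eta<\frac18$. Let $\mathcal E^+(s,\gamma,b)$ be the largest slope among the segments within distance $\eta$ of $s$. An *$\eta$-descent* for an epoch is a $C^1$ curve $(s,\gamma,b)(t)$, followed until it meets the boundary of $[s_0,s_1+\frac14]\times\Gamma\times[0,1]$ or else forever, with these properties.

- **(D1)** There is a nonincreasing function $L(t)\le L_0$ with $|L-\mathcal E|\le\eta$.
- **(D2)** We have $|\dot b+\partial_b\mathcal E|\le\eta$, and $\dot s>0$ whenever $\mathcal E^+<-\eta$.
- **(D3)** Whenever $s$ crosses an interval of length $\eta$ inside $[s_0+\frac12,s_1]$, there is a time during the crossing with $|\nabla_{\gamma,b}\mathcal E|\le\eta$.
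- **(D4)** If the curve never meets the boundary, it converges to a point where $\mathcal E^+\ge-\eta$ and $\partial_b^2\mathcal E\ge-\eta$.

A *well* for a task is a triple $(\Pi,D',D)$, where $D'\subset\operatorname{int}D$ and $D\subset\operatorname{int}\Gamma$ are closed balls, such that
$$
\nabla^2E_\Pi\succ0\ \text{ on }D,\qquad \max_{D'}E_\Pi<\min_{\partial D}E_\Pi .
$$
This condition is open in the task and the pair. For fixed balls it is preserved by convex combinations of pairs.

Let $U_*=8(L_0+2)$. A *trough* on an interval is a smooth function that equals $U_*$ at both ends and vanishes on a closed subinterval of positive length. In the interior of the interval, its derivative must be negative to the left of this subinterval and positive to the right. A *checkpoint* is a node $\Pi(b)+U(b)$, with $\Pi(b)$ admissible, together with a finite partition of $[0,1]$ into intervals $I$ such that:

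- $U$ is a trough on each $I$, and $\Pi(b)$ equals a fixed pair $\Pi_I$ on $I^\circ=I\cap\{U<U_*/2\}$;
- each $I$ carries a compact, possibly empty set $\mathcal T_I\subset\mathcal T$ and balls such that $(\Pi_I,D_I',D_I)$ is a well for all $\tau\in\mathcal T_I$;
- the preceding segment, if any, has slope bounded above by a negative constant on $\mathcal T_I\times D_I\times I^\circ$.

A state is *ready* at a checkpoint placed at $s_0$ if $s_0<s<s_0+\frac14$ and, for some $I$,
$$
b\in I^\circ,\quad \tau\in\operatorname{int}_{\mathcal T}\mathcal T_I,\quad\gamma\in\operatorname{int}D_I,\quad E_{\Pi_I}(\gamma)+c^2U(b)<\max_{D'_I}E_{\Pi_I}.
$$
Readiness is an open condition on $(\tau,s,\gamma,b)$.

We also need a variant with *frozen $c$*. There $c$ is constant along the curve and ranges over a small closed interval around 1. The balls of the initial checkpoint lie in the $(P,d)$-space and form wells for every such $c$. Property (D3) omits the derivative in $c$.

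**Lemma 8.** *Given a checkpoint and $\epsilon>0$, there is an epoch leading to a new checkpoint at which $E_{\Pi_I}<\epsilon$ on every $\mathcal T_I\times D_I$, with the following property. Once the first segment of the next epoch is fixed, for all small $\eta$ and all tasks, every $\eta$-descent that is ready at the old checkpoint is later ready at the new one. The same holds with frozen $c$, and in that case the new checkpoint is of the ordinary kind.*

*Proof.* **Choosing the next outputs.** For $\tau\in\mathcal T_I$, let $\gamma^*(\tau)$ minimize $E_{\Pi_I}$ on $D_I$. It is an interior point and depends continuously on $\tau$, so its graph $\Sigma_I$ is compact. At each point of $\Sigma_I$, Lemma 6 gives an admissible pair $\Pi'$ and small balls $\hat D'\subset\hat D$ such that
$$
\begin{gathered}
(\Pi_I,\hat D',\hat D)\text{ and }(\Pi',\hat D',\hat D)\text{ are wells},\qquad \gamma^*\in\operatorname{int}\hat D',\\
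E_{\Pi'}<\min(\epsilon,E_{\Pi_I})\ \text{ on }\hat D.
\end{gathered}\tag{5}
$$
The same data satisfy (5) at nearby points of $\Sigma_I$. Apply Lemma 7 with a common Lebesgue number of these open covers. Then each compact set $\Sigma_I\cap\Theta_e$ has one choice of $(\Pi',\hat D',\hat D)$ that satisfies (5) at all its points.

**The path.** Let $\delta>0$ be small. The first segment subtracts $\delta$. Then come three segments for each test $\Lambda=\Lambda_1,\dots,\Lambda_p$, as follows.

In each current interval, choose a smooth bump $0\le B\le U_*$ supported in the interior of the zero set of the current trough. Require it to attain $U_*$ at a single point $b_*$, to have no other critical point where $B>0$, and to satisfy $B''<0$ where $B\ge\delta$. A truncated parabola with smoothed feet has these properties. If $\Xi$ is the current node, the next three nodes are
$$
\Xi+\delta_1b\Lambda+\delta_2B-\delta,\qquad \Xi+\delta_1b\Lambda+B-3\delta,\qquad \Xi+B-4\delta. \tag{6}
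$$
Here $\delta_1\ll\delta$, and then $\delta_2\ll\delta_1$, are chosen after $B$. The point $b_*$ splits the interval in two, and the old trough plus $B$ is a trough on each part. For the $i$-th test, label the left part $e_i=1$ and the right part $e_i=-1$.

After all tests, each $I$ is split into intervals $I_e$. The last segment keeps the accumulated troughs $\hat U$ and replaces the pair $\Pi_I-(4p+1)\delta$ on $I_e$ by the pair $\Pi'$ chosen for $\Sigma_I\cap\Theta_e$. If this set is empty, we use any admissible pair. We join the new pairs smoothly by convex combinations inside $\{\hat U>U_*/2\}$.

For small $\delta$, all nodes are admissible even with their troughs and bumps removed. Hence $\mathcal E$ is at least $c^2$ times the sum of the troughs and bumps present. By (D1) this sum stays below $U_*/2$. In particular, $b$ cannot cross a completed barrier or enter a region where pairs are joined.

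**The variable $\gamma$ settles.** Until the last segment, $o(1)$ denotes a quantity that tends to zero uniformly as $\delta\to0$, with $\eta$ small depending on $\delta$. On these segments $\mathcal E\ge E_{\Pi_I}(\gamma)-O(\delta)$. Readiness, (D1) and the well inequality therefore keep $\gamma$ away from $\partial D_I$.

On the first segment $\dot s>0$ by (D2), and the segment is traversed by (D4). Property (D3) gives a time at which $U'(b)=o(1)$. Since $U<U_*/2$, the trough property gives $U(b)=o(1)$, and then $\nabla E_{\Pi_I}(\gamma)=o(1)$. By convexity and the monotonicity of $L$, from this time until the last segment,
$$
L\le E_{\Pi_I}(\gamma^*)+o(1),\qquad \gamma=\gamma^*+o(1). \tag{7}
$$

**The tests finish.** The first and third segments of each test have slope at most $-c^2\delta/2$. The second has slope $c^2((1-\delta_2)B-2\delta)$, which is at most $-c^2\delta$ where $B\le\delta$. So a limit point as in (D4) would lie within $\eta$ of a second segment and have $B(b)\ge\delta$. There the earlier troughs vanish and the tilt is linear in $b$, so
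$$
\partial_b^2\mathcal E\le\tfrac12c^2\delta_2B''(b)<-\eta.
$$
This contradicts (D4). Hence the curve reaches the last segment.

**The tests are correct.** Let a test occupy $[s',s'+3]$, and suppose $\theta_\Lambda(\tau,\gamma^*)<-1$. By (7), $\theta_\Lambda(\tau,\gamma)\le-\frac12$. Let $\beta(s)$ be the coefficient of $B$ in the path. For $s\in[s'+\frac12,s'+2]$ and $b\le b_*$, the current trough is nonincreasing, so
$$
-\partial_b\mathcal E\ge\delta_1/4-c^2\beta(s)B'(b). \tag{8}
$$
Apply (D3) to $[s'+1-\eta,s'+1]$. There $\beta\le\delta_2$, so (8) forces $b>b_*$ at the time provided. Afterwards $s\ge s'+\frac12$, by (D2). While $s\le s'+2$, we have $\dot b>0$ at $b=b_*$, by (8) and $B'(b_*)=0$. While $s\ge s'+2$, the barrier at $b_*$ is complete. So $b$ remains in the right part.

Symmetrically, $b$ ends in the left part if $\theta_\Lambda(\tau,\gamma^*)>1$. Thus, if $b\in I_e$ after the tests, then $(\tau,\gamma^*)\in\Theta_e$, and (5) applies.

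**The last segment.** Here $\mathcal E=E_s(\gamma)+c^2\hat U(b)$, where $E_s$ interpolates the losses of two wells with the same balls $\hat D'\subset\hat D$. Fix $\delta$ so small that the slope is negative on $\hat D$ and, by (7), the curve enters with $\gamma\in\hat D'$ and $L<\max_{\hat D'}E_s$. From now on $o(1)$ refers to $\eta\to0$.

While $\gamma\in\hat D$, we have $\dot s>0$. At every time given by (D3), the argument leading to (7) gives $L\le\min_{\hat D}E_s+o(1)$. Such a time occurs whenever $s$ advances by $\eta$. Hence $L\le\max_{\hat D'}E_s+o(1)$ throughout, and $\gamma$ cannot reach $\partial\hat D$. By (D4) the segment is traversed. At its end, $\dot s>0$ and
$$
E_{\Pi'}(\gamma)+c^2\hat U(b)\le\min_{\hat D}E_{\Pi'}+o(1)<\max_{\hat D'}E_{\Pi'}. \tag{9}
$$
Give $I_e$ the well $(\Pi',\hat D',\hat D)$. As its set of tasks, take a small compact neighborhood in $\mathcal T$ of the projection of $\Sigma_I\cap\Theta_e$. This defines the new checkpoint, and by (9) the curve is ready just after passing it.

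**Frozen $c$.** Now $\gamma^*$ minimizes over $(P,d)$, and $\Sigma_I$ is parameterized by $(\tau,c)$. At each of its points, first use Lemma 6 to choose an ordinary well $(\Pi',\tilde D',\tilde D)$ centered at $\gamma^*$, with $E_{\Pi'}<\min(\epsilon,E_{\Pi_I})$ on $\tilde D$. Then choose $(P,d)$-balls satisfying (5) and $\hat D\times\{c\}\subset\operatorname{int}\tilde D'$. These conditions are open, and the argument above applies to the $(P,d)$-balls. The right side of (9) is at most $\max_{\tilde D'}E_{\Pi'}$. So the curve ends ready for the ordinary wells $(\Pi',\tilde D',\tilde D)$. ∎

### A.3 Countably many paths

For each $n$, fix an invertible regular matrix $S_0$ with all components of $S_0\bar x$ greater than 1 on $X$. Let $\hat P$ be the positive multiple of
$$
\begin{pmatrix}1&\lambda^T\\ v&\mathbf 1+A\end{pmatrix}
$$
with $|S_0\hat P|=|S_0|$. Shrink $\Gamma$ so that all matrices $S_0\hat P$ have the same properties as $S_0$.

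Fix $n$ and $K$. The densities $\rho\in\mathcal C_K$ with $\rho\ge1/K$ form a compact set. For each of them, the pair $(0,V)$ of Lemma 6 gives a frozen-$c$ well centered at $(\mathrm{id},0)$. This well does not depend on $f$, and it remains a well on a closed neighborhood $\mathcal R$ of the density within that compact set. Finitely many such neighborhoods cover the set. For each, put
$$
\mathcal T=\{(f,\rho):\rho\in\mathcal R,\ f\in\mathcal F_K(\rho)\}.
$$
Varying $n$ and $K$, we obtain countably many compact sets of tasks. Number them $l=1,2,\dots$. Since $K$ may be increased in Theorem 3, it suffices to achieve success probability at least $1-1/K$ on each set.

Fix one set $\mathcal T$, and let $L_0=1+\max_{\mathcal T\times\Gamma}E_{(0,V)}$. The initial checkpoint, at $s_0=0$, has the single interval $[0,1]$, the pair $(0,V)$, any trough, and $\mathcal T_I=\mathcal T$. Apply Lemma 8 once with frozen $c$ and then repeatedly in its ordinary form, using $\epsilon=1/k$ in the $k$-th epoch. This gives an infinite path with checkpoints $s_0<s_1<\cdots$, and accuracies $\eta_k\to0$ for which the lemma holds. Extend the first segment linearly to $s<0$.

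### A.4 From a path to gradient flow

**The design.** Put $S=lS_0$ and use $M=e^uS\hat P$ as coordinates $(u,P)$ on the first-layer weights. If $S^{-1}y=(\xi_0,\xi)$, then $\xi/\xi_0=P(x)$, and $\log\xi_0-u$ is a fixed smooth function of $(P,x)$.

Round each corner of the path on a short interval, so that the derivative there is a convex combination of the two adjacent derivatives. Call the result $\tilde\Pi_s(b)$. Choose a small smooth speed $\pi(s)>0$, and solve $\phi'=\pi(\phi)$ with $\phi(0)=0$. Define
$$
(\Psi,Q)(y,b)=\tilde\Pi_{\phi(\log\xi_0)}(b)(\xi/\xi_0),\qquad s=\phi(u). \tag{10}
$$
Away from the arguments that occur for $u\ge0$, $\gamma\in\Gamma$ and $b\in[0,1]$, extend this by interpolation to $(0,1)$. Let $E$ be the corresponding effective loss (3).

We have $\phi(u+O(1))=s+O(\max\pi)$ locally, and $(\log\phi')'=\pi'(\phi)$. So by first making the rounding intervals short, and then making $\pi$ and $|\pi'|$ small, we ensure on each epoch that
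$$
E-\mathcal E,\quad\nabla_{\gamma,b}(E-\mathcal E),\quad\partial_b^2(E-\mathcal E)\ \text{ are }o(1),\qquad\partial_uE\le\pi(s)\big(\mathcal E^++o(1)\big), \tag{11}
$$
with errors as small as we wish.

The actual design uses $(\Psi/R,Q/R^2)$ and the output weight $Rc$, where $R\ge1$ is chosen below. This leaves $E$ unchanged, but it changes the equation for $c$ to $\dot c=-R^{-2}\partial_cL$.

**GF is a descent.** Suppose $L\ge0$ is analytic and satisfies (11) in place of $E$, with errors below $\eta/2$. Consider a GF trajectory with $L\le L_0$ that does not converge to a strict saddle. Assume that any further weights, such as $a$, remain bounded.

Property (D1) is immediate. Property (D2) follows from $\dot b=-\partial_bL$ and $\dot u=-|M|^{-2}\partial_uL$; the latter holds because $u=\log(|M|/|S|)$. A trajectory that never meets the boundary is bounded, so it converges to a point with $\nabla L=0$ and $\partial_b^2L\ge0$. This gives (D4).

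If (D3) fails on a crossing, then $|\nabla L|\ge C^{-1}e^{-u}\eta$ throughout that crossing. Also $|\dot u|\le e^{-u}|\nabla L|/|S|$. So, with another constant $C$,
$$
-\dot L=|\nabla L|^2\ge\eta|\dot u|/C.
$$
During the crossing $u$ increases by at least $\eta/\max\pi$. Hence (D3) holds wherever
$$
\pi<\eta^2/(CL_0). \tag{12}
$$
The constant $C$ depends only on $S$, $\Gamma$ and $R$. The same reasoning applies to GF with $c$ held constant, and then $C$ does not depend on $R$.

**The first epoch.** Initially the output is uncorrelated with the target, so training would send $c$ to zero. We choose $R$ so that $c$ barely moves during the first epoch.

Take $\pi$ to be a small constant for $s\le s_1+\frac13$, so that (11) and the frozen version of (12) hold. Replace $(\Psi,Q)$ by a $C^2$-close pair of polynomials near the compact set of arguments used for $0\le s\le s_1+\frac14$. Glue it to (10) by a cutoff that has no effect for $s\ge s_1+\frac13$. This preserves (11) and makes $E$ analytic for $0\le s\le s_1+\frac14$.

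Let $\mathcal B_0$ be a small open box of values $(M,b,c,d)$ around a point with $s=\frac18$, $\gamma=\gamma_0$ and $U(b)=0$. All its points are ready at the initial checkpoint for all tasks. Consider GF of $E$ in $(M,b,d)$ with $c$ constant, which we call the frozen flow. For each task and almost every initial point in $\mathcal B_0$, it is an $\eta_1$-descent. By Lemma 8 it becomes ready at $s_1$ in finite time.

For an integer $N$, consider the points $(\tau,\zeta)\in\mathcal T\times\mathcal B_0$ such that every curve starting at $\zeta$ and solving the frozen equation with velocity error at most $1/N$ becomes ready at $s_1$ before meeting the boundary. Let $\mathcal G_N$ be the interior of this set. By Grönwall's inequality and the openness of readiness, $\bigcup_N\mathcal G_N$ contains every point at which the frozen flow succeeds.

The relative volume of the section of $\mathcal G_N$ over $\tau$ is lower semicontinuous in $\tau$, and it increases to 1 as $N\to\infty$. Since $\mathcal T$ is compact, for some $N$ it exceeds $1-1/K$ for all $\tau$. Now choose $R$ so that $R^{-2}(|\partial_cE|+1)<1/(2N)$ for $0\le s\le s_1+\frac14$.

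**The remaining epochs.** With $R$ fixed, continue $\pi$ so that (11) holds on each epoch, and (12) holds for $s\ge s_1+\frac12$, with the respective $\eta_k$. This is possible because a small speed $\pi_0$ can be lowered to any positive value over an interval of fixed length while keeping $|\pi'|=O(\pi_0)$.

Choose the tolerance $\varepsilon(u)$ so small that the estimate of Theorem 5 transfers (11) to the network loss. Require also that, for $s\le s_1+\frac14$, it make $(M,b,c,d)$ solve the frozen equation with error at most $1/N$.

**Conclusion.** We now have one design for each $l$, with $y_j\ge l$. Theorem 5 gives a single analytic $\sigma$ for all of them. The loss $L$ is analytic in $\mathbf w$, since $X$ is compact. Let $\mathcal B$ be the product of $\mathcal B_0$, with $c$ rescaled by $R$, and a cube around $a^*$ so small that $\mathcal B\subset\Omega$.

Fix a task and discard the null set of initial points attracted to strict saddles. With probability at least $1-1/K$, the trajectory becomes ready at $s_1$. It remains in $\Omega$ as long as $\zeta\in Z$, so it is an $\eta_k$-descent in each later epoch that it reaches. By Lemma 8 it becomes ready at every checkpoint $s_k$, and at that time $L\le1/k+\eta_k$. Since $L$ is nonincreasing, $L\to0$. ∎

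## B Proof of Theorem 5

Call the part $k\le u\le k+1$ of one design, with all its tasks, a *piece*. On a piece the $y_j$ range over a bounded interval, and each bounded interval meets the ranges of only finitely many pieces.

Each step below introduces parameters attached to bounded intervals of the $y$-axis. We show that the error on a piece tends to zero uniformly when its finitely many parameters tend to their limits. By local finiteness, the parameters can then be chosen to meet any prescribed tolerances on all pieces at once. Constants may depend on the piece and on earlier steps.

Regularity of $M$ gives the following uniform estimate.

> **(T)** The part of a section $X\cap\{y_j=t\}$ within distance $\delta$ of $\partial X$, or of a hyperplane $\{y_k=t'\}$ with $k\ne j$, has $(n-1)$-dimensional area $O(\delta)$.

**Step 1: replacing variance by oscillation.** On $[k,k+1]$ let $N(t)=\sqrt2\sin(2\pi\lambda_kt)$, cut off smoothly within distance $1/\lambda_k$ of the endpoints. As the $\lambda_k$ tend to infinity, $N$ and $N^2-1$ stay bounded and tend weakly to zero. Put
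$$
F(y,b)=\Psi(y,b)+\sqrt{V(y,b)}\,N(y_0).
$$
The difference between $\frac12\|f-cF-d\|^2$ and $E$ is a sum of two integrals $\int_X\varphi(x,\zeta)\tilde N(y_0)\,dx$, with $\tilde N=N$ or $N^2-1$. The functions $\varphi$ and their first two $\zeta$-derivatives range over a compact subset of $C^1(X)$. So these integrals tend to zero uniformly, as do the terms in which derivatives fall only on $\varphi$.

A derivative in $M$ can also produce $\int_X\varphi\,\bar x_i\,\tilde N'(y_0)\,dx$. Write $\tilde N'(y_0)=|m_0|^{-2}m_0\cdot\nabla_x[\tilde N(y_0)]$ and integrate by parts. We obtain integrals of $\tilde N(y_0)$ against compact families of continuous functions, over $X$ and over its faces. They tend to zero, because $y_0$ is nonconstant on every face. It therefore suffices to emulate the smooth model $cF+d$.

**Step 2: rounding.** Partition $[1,\infty)$ into short cells $[t_i,t_{i+1})$, $i\ge1$, with all positive integers among the endpoints. Let $\lfloor y\rfloor$ replace each coordinate of $y$ by the left end of its cell.

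For a model that is constant between hyperplanes $y_j=t$, we use the following substitute for the gradient of the loss in the $j$-th row of $M$:
$$
G_j=\frac1{|m_j|}\sum_t\int_{X\cap\{y_j=t\}}[\ell]\,\bar x\,\rho\,dS. \tag{13}
$$
Here $[\ell]$ is the jump of the pointwise loss $\ell$ as $y_j$ increases through $t$. Until Step 5, estimates for the gradient in $M$ refer to (13).

For the model $cF(\lfloor y\rfloor,b)+d$, the jump at $t_i$ is $(t_i-t_{i-1})(\partial_{y_j}\ell+o(1))$, where the derivative is that of the smooth model. So (13) is a Riemann sum, in the coarea formula, for the gradient $\int\partial_{y_j}\ell\,\bar x\,d\nu$. It converges uniformly as the mesh tends to zero. So do the loss and its required derivatives in $b,c,d$. We also take the mesh so fine that every range $y_j(X)$ contains a whole cell.

**Step 3: the lookup table.** Choose the numbers $a_j^*$, over all neurons and all designs, to be distinct powers of two, each at least 1. Say that design $l$ *uses* cell $i$ if $t_i\ge l$. Let $C_i$ be the sum of all $a_j^*$ of the designs using cell $i$. Put
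$$
h_1=10,\qquad h_{i+1}=(i+10)\sum_{k\le i}C_kh_k,
$$
and set $\sigma=-h_i$ on cell $i$.

Given a design and cells $i_0,\dots,i_n$ that it uses, define the *address*
$$
\sum_ja_j^*h_{i_j}=\sum_i\alpha_ih_i,\qquad \alpha_i\in\{0,\dots,C_i\}.
$$
The binary expansions of the $\alpha_i$ determine the design and the cells. By the growth of $h_i$, different sequences $(\alpha_i)$ give addresses at least 10 apart. So we may define
$$
\sigma\Big(-\sum_ja_j^*h_{i_j}+v\Big)=F(t_{i_0},\dots,t_{i_n},v),\qquad|v|\le2 .
$$
At $a=a^*$, the network (1) is now exactly the rounded model. By continuity, the estimates persist for $\max_j|a_j-a_j^*|\le r_0(u)$, with some positive continuous $r_0\le1/(8n+8)$. Note also that the set of addresses has gaps $[A_1,A_2]$ with $A_2/A_1$ arbitrarily large.

**Step 4: holding $a$ in place.** In the middle of cell $i$, choose an interval of length $\varsigma_i$, called a *spike*. Redefine $\sigma=-H_i$ on it, where $H_i\ge h_i$ will be very large. For each design fix $T>0$ with $cT+d-f\ge1$ for all its parameters and tasks. For the designs using cell $i$, put
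$$
\sigma\big(-H_i(a_j^*+\Delta)\big)=T+(\Delta^2+\mu_i^2)^{1/4},\qquad|\Delta|\le\tfrac14. \tag{14}
$$
For positive integers $\alpha\le C_i$ that are not powers of two, put $\sigma(-H_i(\alpha+\Delta))=0$ for $|\Delta|\le\frac14$. We will place the intervals $[H_i/2,(C_i+1)H_i]$ well inside distinct gaps, so these definitions conflict neither with each other nor with Step 3. The parameters are chosen in the order $\varsigma_i$, $r(u)$, $\mu_i$, $H_i$.

Let $X_*$ be the set of inputs for which some $y_j$ lies in a spike. Let $O$ denote the output of the second hidden layer. At $x\in X_*$, call neuron $j$ *leading* if it is the only neuron in the occupied spike of largest index. We will arrange that on $X_*$,
$$
0\le O\le T+1,\qquad|\partial_bO|,\ |\partial_b^2O|\le1,\qquad|\partial_{a_j}O|\le1\ \text{ unless $j$ is leading}. \tag{15}
$$

*Choice of $\varsigma_i$.* Under (15), the spikes change the loss and its required derivatives in $b,c,d$ by $O(\nu(X_*))$. By (T), they change the old terms of (13) by $o(1)$.

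Each spike also adds two terms to (13), on two nearby parallel hyperplanes. Translate one hyperplane onto the other. By (T), outside a set of small area this translation stays in $X$, preserves the cells of the other neurons and avoids their spikes. There the two jumps are opposite, up to the small changes of $f$, $\rho$ and $\bar x$. So the two terms sum to $o(1)$.

These estimates use only (15), and thus they do not depend on $r,\mu_i,H_i$. Fix the $\varsigma_i$ small enough for them. By (T) and the last condition of Step 2, we may also assume that, for every $j$, the inputs for which $y_j$ alone lies in a spike have measure at least some $\beta>0$ on the piece.

*Choice of $r$.* The inputs at which $j$ is not leading, including those outside $X_*$, contribute at most a constant $C$ to $|\partial_{a_j}L|$. The estimate in part 1 of the theorem will bound $|\dot u|$ by a constant $C'$. Neither constant depends on $r,\mu_i,H_i$. Choose a smooth $0<r(u)\le r_0(u)$ with $|r'|\le1$ such that, on each piece,
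$$
\tfrac15\,c\,\beta\,r^{-1/2}>C+C'+1 . \tag{16}
$$

*Choice of $\mu_i$ and $H_i$.* Take $0<\mu_i\le r/2$ on all pieces whose range meets cell $i$. Choose the $H_i$ in increasing order of $i$. Suppose that $i$ is the largest occupied spike. If neuron $j$ is leading, then (14) applies with
$$
\Delta=a_j-a_j^*+\frac1{H_i}\Big(\sum_{k\ne j}a_k|\sigma(y_k)|-b\Big).
$$
The sum involves only finitely many numbers $h$ and previously chosen numbers $H$. So for large $H_i$ we have $|\Delta-(a_j-a_j^*)|\le r/2$, and (15) holds. If several neurons occupy spike $i$, the sum of their $a_j^*$ is not a power of two. Then $O$ is locally zero for large $H_i$, and (15) holds again.

*The restoring force.* Suppose $a_j-a_j^*=r$. Wherever $j$ is leading, $\Delta\in[r/2,3r/2]$, so
$$
\partial_{a_j}O=\tfrac12\Delta(\Delta^2+\mu_i^2)^{-3/4}\ge\tfrac15r^{-1/2},\qquad cO+d-f\ge1.
$$
The case $a_j-a_j^*=-r$ is symmetric. By (16),
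$$
\pm\partial_{a_j}L>C'+1\qquad\text{when }a_j-a_j^*=\pm r(u). \tag{17}
$$
Complete $\sigma$ to a smooth function on $(-\infty,1]$, equal to $-h_1$ near 1.

**Step 5: smoothing the jumps.** Replace each jump of $\sigma$ by a smooth monotone transition on a short interval. As a function of the vector $h=(\sigma(y_k))_k$, the pointwise loss $\ell(x,h)$ is now fixed and smooth, and $h$ stays in a fixed compact set. So the loss and its required derivatives in $a,b,c,d$ change by $o(1)$ as the transitions shrink.

By the coarea formula, the transition at $t$ contributes
$$
\frac1{|m_j|}\int\sigma'(t')\int_{X\cap\{y_j=t'\}}\partial_{h_j}\ell(x,h)\,\bar x\,\rho\,dS\,dt'
$$
to the true gradient in the $j$-th row of $M$. By (T), the inner integral changes by $o(1)$ if we move the hyperplane to $y_j=t$ and use the unsmoothed values of $h_k$ for $k\ne j$, keeping $h_j=\sigma(t')$. The integral of $|\sigma'|$ over the transition is fixed, so the total change is also $o(1)$. Integration in $h_j$ then gives exactly the corresponding term of (13). Thus the true gradient converges to (13). We obtain a smooth $\sigma$ that satisfies (17) and part 1 of the theorem with strict inequalities.

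**Step 6: analyticity.** On each piece, the arguments of $\sigma$ in both layers lie in a compact set. These compact sets form a locally finite family, since the first-layer arguments tend to $+\infty$ and the second-layer arguments tend to $-\infty$. The strict inequalities on a piece survive any perturbation of $\sigma$ that is $C^2$-small on its compact set.

By the approximation theorem of Whitney (1934), a smooth function on $\mathbb R$ and its first two derivatives can be approximated by those of a real analytic function, within any prescribed positive continuous error. So we may take $\sigma$ real analytic. This proves part 1.

Finally, at a point of $\Omega$ with $a_j-a_j^*=\pm r(u)$, inequality (17) gives
$$
\frac d{dt}\big(\pm(a_j-a_j^*)-r(u)\big)=\mp\partial_{a_j}L-r'(u)\,\dot u<0 .
$$
So a trajectory cannot leave $\Omega$ while $\zeta\in Z$. This proves part 2. ∎
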